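# Horizon-Free Iteration Bounds for Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, Value Iteration, Policy Iteration and their approximate versions take a number of steps proportional to the horizon $1/(1-\gamma)$. The general methods that avoid this pay a power of the number of states instead. Munos (2003) removed the number of states from quadratic-norm *error* bounds by assuming *uniform stochasticity*: every transition law has density at most $C$ with respect to one distribution. This hypothesis implies neither mixing nor low rank.

We show that it also removes the horizon from the *number of steps*. A Bellman residual of $\delta$ can be reached with $O(C\log^2(1/\delta))$ back-ups, whatever the discount factor and the numbers of states and actions. The same holds for zero-sum stochastic games, where the linear dependence on $C$ is optimal. The method tolerates errors in quadratic norm, and its loss scales with $1/(1-\gamma)$ rather than $1/(1-\gamma)^2$. For fixed $C$, it solves MDPs and turn-based games in time nearly linear in the size of the transition table and polylogarithmic in the horizon. Policy Iteration, in contrast, can need $\Omega(1/(1-\gamma))$ steps when $C=3$.

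## 1. Introduction

Take a *Markov Decision Process* (MDP) with a set $X$ of $N$ states, a finite set $A$ of actions, transition probabilities $P(x,a,y)$, rewards $r(x,a)$ and discount factor $\gamma<1$. Rewards are scaled so that $|r|\le 1-\gamma$. The value function $V^\pi$ of every policy $\pi$ then lies in $\mathcal V=[-1,1]^X$. The optimal value function $V^*$ is the fixed point of the operator $T:\mathcal V\to\mathcal V$ given by

$$TV(x)=\max_{a\in A}\Big[r(x,a)+\gamma\sum_y P(x,a,y)V(y)\Big].$$

A *back-up* is one evaluation of $T$ at a function of our choice. It costs one pass over the model or, in a large problem, one regression. If $\|TV-V\|_\infty\le\delta$, then $\|V-V^*\|_\infty\le\delta/(1-\gamma)$, and a policy greedy for $V$ loses at most $2\gamma\delta/(1-\gamma)$.

Regression controls a weighted norm $\|f\|_{p,\mu}=(\sum_x\mu(x)|f(x)|^p)^{1/p}$, usually with $p=2$. To turn such control into a performance bound, Munos (2003) introduced the following assumption.

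**Hypothesis 1 (Uniform stochasticity)** *For some distribution $\mu$ on $X$ and some $C\ge1$, we have $P(x,a,y)\le C\mu(y)$ for all $x,a,y$.*

Under it, the iterates $(\pi_k,V_k)$ of Approximate Policy Iteration satisfy

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le\frac{2\gamma\sqrt C}{(1-\gamma)^2}\limsup_{k\to\infty}\|V_k-T^{\pi_k}V_k\|_{2,\mu},\tag{1}$$

where $T^\pi$ is the back-up operator of $\pi$. Approximate Value Iteration obeys a similar bound (Munos, 2007). Under the names *pushforward concentrability* and *pushforward coverability*, the hypothesis has become a standard condition for sample complexity bounds (Xie & Jiang, 2021; Mhammedi et al., 2024; Amortila et al., 2024).

It is not a mixing condition: $C=2$ already allows two closed classes. Every MDP satisfies it with $C=N$, and with $C=d$ if its transition matrix has rank $d$. It also holds on continuous spaces whenever the transition densities are bounded, however irregular they are.

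We ask how many back-ups such an MDP requires. The known bounds are of two kinds.

- *Independent of $N$, but polynomial in the horizon.* This is the case for Value and Policy Iteration. Acceleration gives a residual $O(1/k)$ after $k$ steps, and methods that combine past residuals linearly cannot do better uniformly in $\gamma$ (Lee & Ryu, 2023; see also Goyal & Grand-Clément, 2023). Conservative and non-stationary schemes save a factor $1/(1-\gamma)$ in (1), but do not reduce the number of steps (Kakade & Langford, 2002; Scherrer & Lesner, 2012; Scherrer, 2014). Random discretization uses bounded densities and is also polynomial in the horizon (Rust, 1997).

- *Logarithmic in the horizon, but growing with $N$.* Interior point methods take about $\sqrt N$ steps and $\widetilde O(N^2|A|+N^{2.5})$ operations (Lee & Sidford, 2014; van den Brand et al., 2021). Stochastic games are solvable in polynomial time when $N$ is fixed (Hansen et al., 2011). The closest result is that of Chen, Li and Yannakakis (2024), who find an approximate fixed point of any max-norm contraction with a number of evaluations polynomial in $N$ and $\log(1/\delta)$.

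Section 2 gives a bound free of both $N$ and $\gamma$, which is proved in Appendix A. Section 3 treats approximate back-ups and running time. It also shows that Policy Iteration has no such guarantee and that a polynomial dependence on $C$ is unavoidable. Appendix B contains those proofs.

## 2. Iteration Bounds

Define the (semi-) norm

$$\|f\|_C=\max\Big\{\sum_x\nu(x)|f(x)|\ :\ \nu\text{ a distribution with }\nu\le C\mu\Big\}.$$

Hypothesis 1 implies that

$$\|TV-TW\|_\infty\le\|V-W\|_C\qquad\text{for all }V,W\in\mathcal V.\tag{2}$$

This is the only property of $T$ that we use. It also holds for the operator of a zero-sum stochastic game, turn-based or simultaneous, whose transition laws are all bounded by $C\mu$.

**Theorem 1** *Let $0<\delta\le1/2$ and $L=\lceil\log_2(30/\delta^2)\rceil$. Given $\mu$, $C$ and any map $T:\mathcal V\to\mathcal V$ satisfying (2), the deterministic algorithm below returns $U\in\mathcal V$ with $\|TU-U\|_\infty\le\delta$ after at most*

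$$Q=73\,C L^2$$

*back-ups.*

In particular, an $\epsilon$-optimal policy is found with $O\big(C\log^2\frac{2}{\epsilon(1-\gamma)}\big)$ back-ups.

Write $F=(1-\delta/2)T$ and $n=\lceil 8C\rceil$. A *guess* $\omega=(x_1,\dots,x_n;v_1,\dots,v_n)$ consists of $n$ states and $n$ proposed values in $[-1,1]$. Its distance to a function $V$ is

$$d_\omega(V)=\max_{i\le n}|v_i-V(x_i)|.$$

Every guess carries a counter $m(\omega)$, initially zero. The counters define a law $\rho$ on guesses: the $x_i$ are drawn independently from $\mu$, and then $(v_1,\dots,v_n)$ is drawn with density proportional to $2^{-m(\omega)}$. Each round of the algorithm has three steps.

- *Median*: choose $V\in\mathcal V$ minimizing $\mathbb E_{\omega\sim\rho}\,d_\omega(V)$.

- *Trimming*: set $U_1=V$. For $j=1,\dots,L-1$, let $U_{j+1}(x)$ be the point nearest to $U_j(x)$ in the interval
$$\big[FU_j(x)-2^{-j},\ FU_j(x)+2^{-j}\big].$$
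If $\|TU_L-U_L\|_\infty\le\delta$, stop and return $U_L$.

- *Reweighting*: set $\sigma(x)=1$ where $FU_L(x)\ge V(x)$, and $\sigma(x)=-1$ elsewhere. A guess is *contradicted* by $(V,\sigma)$ if some index $i$ attaining the maximum in $d_\omega(V)$ has $\sigma(x_i)(v_i-V(x_i))\le0$. Add one to the counter of each contradicted guess.

A round uses $L$ back-ups. All the $U_j$ lie in $\mathcal V$, since $U_{j+1}(x)$ is between $U_j(x)$ and $FU_j(x)$.

The idea is as follows. One back-up of a max-norm contraction moves $V$ in the right direction at a state of largest error. Chen et al. (2024) exploit this by querying a point that is balanced among the remaining candidate fixed points, and our median plays the same role. Their candidates have $N$ coordinates, because the state of largest error could be any one state.

Trimming gives the right direction on a whole set of mass at least $1/(4C)$, made of the states of largest error. A sample of $O(C)$ states is likely to meet this set, so candidates with $O(C)$ coordinates suffice. Averaging over all samples keeps the median from adapting to any one of them. Trimming is a form of iterative soft thresholding, as used in sparse recovery (Daubechies et al., 2004). The counters are those of the weighted majority method (Littlestone & Warmuth, 1994).

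The following extensions are justified at the end of Appendix A.

**Remark 1** *Theorem 1 holds on any probability space $(X,\mu)$, with $\mathcal V$ the set of measurable functions into $[-1,1]$.*

**Remark 2** *If $X$ is finite and only $C$ is known, but not $\mu$, then $O(CL\log(N/\delta))$ back-ups suffice.*

**Remark 3** *Only part of each transition needs to be spread out. Suppose we are given a decomposition $P=\kappa P'+(1-\kappa)P''$, where $P'$ satisfies Hypothesis 1 and $P''$ is arbitrary. Then $O(\kappa^{-1}CL^3)$ passes over the model suffice.*

## 3. Approximate Dynamic Programming

### 3.1. Approximate back-ups

Suppose now that the $t$-th back-up, requested at $W_t$, returns $TW_t+e_t$. This is the error model of Approximate Value Iteration. The errors may depend on the past in any way.

We repair each answer before using it. Let $Y_t(x)$ be the point nearest to $TW_t(x)+e_t(x)$ in

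$$[-1,1]\ \cap\ \bigcap_{s<t}\Big[Y_s(x)-\|W_t-W_s\|_C,\ Y_s(x)+\|W_t-W_s\|_C\Big].\tag{3}$$

The algorithm of Section 2 is then run with $Y_t$ in place of $TW_t$.

**Theorem 2** *Assume Hypothesis 1, and let $\|e_t\|_{p,\mu}\le\varepsilon$ for all $t$, where $1\le p\le\infty$. The algorithm stops after at most $Q$ approximate back-ups, and a policy $\pi$ greedy for its output satisfies*

$$\|V^*-V^\pi\|_\infty\le\frac{2\gamma}{1-\gamma}\Big[(CQ)^{1/p}\,\varepsilon+\delta\Big].$$

In quadratic norm, with $\delta=\varepsilon\le 1/2$, the loss is

$$O\Big(\frac{C\,\varepsilon\log(1/\varepsilon)}{1-\gamma}\Big)\quad\text{after}\quad O\big(C\log^2(1/\varepsilon)\big)\text{ regressions.}$$

Compared with (1), one factor $1/(1-\gamma)$ is replaced by $\sqrt C\log(1/\varepsilon)$, and the number of regressions does not involve $\gamma$. The policy is stationary and deterministic. As in (1), the greedy step is taken to be exact.

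### 3.2. Running time

The median can be computed from a sample of guesses by a network flow algorithm. We count real arithmetic operations and draws of uniform random numbers.

**Theorem 3** *The algorithm has a randomized implementation that, with probability at least $9/10$, stops within $Q$ back-ups and*

$$\big(C^2N^2L+N(CL)^{O(C)}\big)\log^{O(1)}(NCL)$$

*further operations. Its output satisfies $\|TU-U\|_\infty\le\delta$.*

A back-up of an MDP or turn-based game costs $O(N^2|A|)$ operations. The best $\mu$ can be read from the table: it is proportional to $\max_{x,a}P(x,a,\cdot)$. So for fixed $C$, both problems are solved to accuracy $\epsilon$ in

$$N^2|A|\cdot\operatorname{polylog}\frac{N}{\epsilon(1-\gamma)}$$

operations. The second term in Theorem 3 is exponential in $C$. A bound polynomial in $C$ would apply to all turn-based stochastic games, by taking $C=N$.

### 3.3. Lower bounds

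#### 3.3.1. Is Policy Iteration enough?

Policy Iteration is fast in practice, and one might expect Hypothesis 1 to explain this. It does not. Neither the number of steps nor the horizon factor in (1) improves.

**Theorem 4** *Let $\gamma\ge10/11$.*

- *There is an MDP satisfying Hypothesis 1 with $C=3$, and an initial policy, for which exact Policy Iteration has $\|V^*-V^{\pi_k}\|_\infty\ge2/5$ for all $k\le\frac{\gamma}{10(1-\gamma)}$.*
- *There is an MDP with two states, hence $C=2$, on which evaluation errors of any size $\varepsilon>\frac{(1-\gamma)^2}{2\gamma}$ can keep the loss of Approximate Policy Iteration equal to $1$ forever.*

#### 3.3.2. The dependence on $C$

**Theorem 5** *Let $\ell\ge1$ be an integer with $4\ell(1-\gamma)\le1$. Consider an algorithm, possibly randomized, that sees the model only through fewer than $\ell$ back-ups of functions in $\mathcal V$. There are a turn-based game with $C=2(\ell+1)$ and an MDP with $C=4\ell(\ell+1)$, both with two actions and uniform $\mu$, on each of which its output $V$ has $\|V-V^*\|_\infty\ge1/8$ with probability at least $1/2$.*

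Together with Theorem 1 and Value Iteration, this settles the number of back-ups needed to solve a game to constant accuracy. Up to logarithmic factors it is $\min\{C,1/(1-\gamma)\}$.

## 4. Conclusion

Under uniform stochasticity, the constant $C$ takes the place of the horizon in the number of steps of Dynamic Programming. This holds on arbitrary state spaces, for games as well as MDPs, and for MDPs it survives errors in quadratic norm. The classical iterations do not achieve it.

Two questions remain for MDPs, whose operator has a convexity that we have not used. The first is whether the work between back-ups can be made polynomial in $C$. The second is where the optimal number of back-ups lies between $\sqrt C$ and $C$.

## A. Proof of Theorem 1

Write $\beta=1-\delta/2$ and $h=2^{-L}\le\delta^2/30$. Since $\|\cdot\|_C\le\|\cdot\|_\infty$, the map $F=\beta T$ is a max-norm contraction of $\mathcal V$. Call its fixed point $V^\circ$. We use the following elementary fact.

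> **(P)** If two closed intervals $I$ and $I'$ intersect and $u\in I'$, then the point of $I$ nearest to $u$ lies in $I'$.

Consider a round with median $V$. Let $q$ be the least $t\ge0$ such that $\mu(|V-V^\circ|>t)\le1/(4C)$, and set

$$B=\{|V-V^\circ|>q\},\qquad G=\{|V-V^\circ|\ge q\}.$$

Then $\mu(B)\le1/(4C)\le\mu(G)$.

**Lemma 1** *The trimming step gives*

$$\|U_L-V^\circ\|_\infty\le q+4h,\qquad\|FU_L-V^\circ\|_\infty\le\beta q+h.$$

Proof: We show by induction that

$$|U_j-V^\circ|\le q+4\cdot2^{-j}\,\mathbf 1_B.\tag{4}$$

This holds for $j=1$ because $|V-V^\circ|\le2$. Suppose it holds for $j$. Every distribution $\nu\le C\mu$ has $\nu(B)\le1/4$, so (2) gives

$$\|FU_j-V^\circ\|_\infty\le\beta(q+2^{-j}).\tag{5}$$

As $U_{j+1}$ is within $2^{-j}$ of $FU_j$, we get $|U_{j+1}-V^\circ|\le q+2\cdot2^{-j}$ everywhere. This is (4) for $j+1$ on $B$.

Now let $x\notin B$. The interval $I'=[V^\circ(x)-q,V^\circ(x)+q]$ contains $U_j(x)$. By (5), it meets the interval of radius $2^{-j}$ around $FU_j(x)$. Hence $U_{j+1}(x)\in I'$ by (P), which completes the induction. The lemma follows from (4) and (5) at $j=L$. □

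Call a guess *accurate* if $|v_i-V^\circ(x_i)|\le h$ for all $i$.

**Lemma 2** *In a round that does not stop, no accurate guess with a state in $G$ is contradicted.*

Proof: Suppose that $(1-\beta)q\le3h$, that is, $q\le6h/\delta$. Then Lemma 1 gives

$$\|TU_L-U_L\|_\infty\le\frac\delta2+2q+5h\le\frac\delta2+\frac{15h}\delta\le\delta,$$

and the algorithm stops. So we have $(1-\beta)q>3h$.

An accurate guess with a state in $G$ has $d_\omega(V)\ge q-h$. For any index $i$ attaining this maximum, Lemma 1 gives

$$|v_i-FU_L(x_i)|\le\beta q+2h<q-h\le|v_i-V(x_i)|.$$

Thus $FU_L(x_i)$ is strictly closer to $v_i$ than $V(x_i)$ is. It follows that $FU_L(x_i)-V(x_i)$ and $v_i-V(x_i)$ are nonzero and have the same sign. □

**Lemma 3** *Let $\rho$ be any law on guesses, and let $V$ minimize $\mathbb E_\rho\, d_\omega$ over $\mathcal V$. For every $\sigma:X\to\{-1,1\}$, the guesses contradicted by $(V,\sigma)$ have probability at least $1/2$.*

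Proof: Truncating a function to $[-1,1]$ increases no distance $d_\omega$, so $V$ is a minimizer among all bounded functions. The map $t\mapsto d_\omega(V+t\sigma)$ is 1-Lipschitz. Its right derivative at $0$ is $+1$ if $\omega$ is contradicted and $-1$ otherwise. By minimality and dominated convergence, this derivative has nonnegative mean. □

The next lemma has $2/5$ in place of $1/2$, to allow for sampling in Theorem 3.

**Lemma 4** *Suppose that the first $K$ rounds do not stop, and that in each of them the contradicted guesses have $\rho$-probability at least $2/5$. Then $K\le7n(L+1)$.*

Proof: Let $m_k$ be the counter after $k$ rounds. For $\mathbf x=(x_1,\dots,x_n)$, define

$$Z_k(\mathbf x)=\int_{[-1,1]^n}2^{-m_k(\mathbf x;\mathbf v)}\,d\mathbf v.$$

Let $c_k(\mathbf x)$ be the conditional probability, given $\mathbf x$, of being contradicted in round $k$. Then $Z_0=2^n$ and $Z_k=Z_{k-1}(1-c_k/2)$. Taking expectations over $\mathbf x\sim\mu^n$,

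$$\mathbb E\ln Z_K\le n\ln2-\frac12\sum_{k\le K}\mathbb E c_k\le n\ln2-\frac K5.$$

Let $b(\mathbf x)$ be the number of these rounds in which no $x_i$ belongs to that round's set $G$. Then

$$\mathbb E b\le K\Big(1-\frac1{4C}\Big)^n\le Ke^{-2}.$$

For each $\mathbf x$, the accurate guesses fill a volume of at least $h^n$. By Lemma 2, their counters are at most $b(\mathbf x)$. Hence

$$Z_K(\mathbf x)\ge h^n\,2^{-b(\mathbf x)}.\tag{6}$$

Since $e^{-2}\ln2<1/10$, this gives $\mathbb E\ln Z_K\ge n\ln h-K/10$. Comparing the two bounds,

$$K\le10\,n\ln(2/h)\le7n(L+1).\qquad\square$$

We can now prove Theorem 1. By Lemmas 3 and 4, there are at most $7n(L+1)+1$ rounds. As $n\le9C$ and $L\ge7$, this is at most $73CL$. Each round uses $L$ back-ups, and the stopping rule guarantees the residual. □

**Proof of Remark 1.** Only the existence of the median needs an argument. The sign functions of the earlier rounds generate a finite partition of $X$. Choose $V$ to be a minimizer among the functions constant on its cells. By induction, the counters depend on the $x_i$ only through their cells. By Jensen's inequality, replacing any function by its conditional expectation on this partition does not increase $\mathbb E_\rho\, d_\omega$. So $V$ is a minimizer over all of $\mathcal V$. □

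**Proof of Remark 2.** Trimming does not use $\mu$. Let $\rho$ have density proportional to $2^{-m}$ on all of $X^n\times[-1,1]^n$. The total weight $\sum_{\mathbf x}Z_k(\mathbf x)$ starts at $(2N)^n$. By Lemma 3, it is multiplied by at most $3/4$ in each round. Some $\mathbf x$ has $b(\mathbf x)\le Ke^{-2}$, so (6) gives $K\le10n\ln(2N/h)$. □

**Proof of Remark 3.** Define

$$\Phi_V(W)=\max_a\big[r+\gamma\kappa P'V+\gamma(1-\kappa)P''W\big],$$

so that $TV=\Phi_V(V)$. Let $\widetilde TV=\Phi_V^k(0)$ with $k=\lceil\kappa^{-1}\ln(1/\delta)\rceil$. By induction on $k$, the map $\widetilde T$ sends $\mathcal V$ to itself and satisfies (2). Theorem 1 gives $U$ with $\|\widetilde TU-U\|_\infty\le\delta$. Since $\Phi_U$ is $(1-\kappa)$-Lipschitz in max-norm,

$$\|TU-U\|_\infty\le2\delta+(1-\kappa)^k\le3\delta.$$

It remains to replace $\delta$ by $\delta/3$. □

## B. Proofs of Section 3

### Proof of Theorem 2

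Write $E_t(x)=\max_{s\le t}|e_s(x)|$.

**Lemma 5** *The set (3) is never empty. Moreover $|Y_t-TW_t|\le E_t$, and $\|Y_t-Y_s\|_\infty\le\|W_t-W_s\|_C$ for all $s<t$.*

Proof: We use induction on $t$. Fix $x$, and let $I'$ be the interval of radius $E_t(x)$ around $TW_t(x)$. The intervals in (3), together with $I'$, intersect pairwise:

- The interval $[-1,1]$ contains the centers of all the others.
- Those indexed by $s$ and $s'$ meet, by the induction hypothesis and the triangle inequality.
- The one indexed by $s$ meets $I'$, because (2) gives $|Y_s(x)-TW_t(x)|\le E_s(x)+\|W_s-W_t\|_C$.

Pairwise intersecting intervals have a common point. So (3) is nonempty and meets $I'$. Since $I'$ contains $TW_t(x)+e_t(x)$, fact (P) gives $Y_t(x)\in I'$. The last claim holds by the definition of $Y_t$. □

Run the algorithm until it stops or has made $\lfloor Q\rfloor$ calls. Following McShane (1934), define

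$$T'W(x)=\min\Big\{1,\ \min_t\big(Y_t(x)+\|W-W_t\|_C\big)\Big\}.$$

This map sends $\mathcal V$ to itself and satisfies (2). By Lemma 5, $T'W_t=Y_t$ for all $t$. The run is therefore also an exact run on $T'$, and by Theorem 1 it has stopped.

Its output $U$ is the last function queried. So $g=TU-U$ satisfies $|g|\le\delta+\max_t|e_t|$. For finite $p$ and any distribution $\nu\le C\mu$,

$$\sum_x\nu(x)\max_t|e_t(x)|\le\Big(C\sum_t\|e_t\|_{p,\mu}^p\Big)^{1/p}\le(CQ)^{1/p}\varepsilon.$$

Hence $\|g\|_C\le\delta+(CQ)^{1/p}\varepsilon$, and the same bound is immediate for $p=\infty$.

Let $\pi^*$ be an optimal policy. Then $V^*-U\le(I-\gamma P^{\pi^*})^{-1}g$ and $V^\pi-U=(I-\gamma P^\pi)^{-1}g$. Therefore

$$0\le V^*-V^\pi\le\sum_{k\ge1}\gamma^k\big[(P^{\pi^*})^k-(P^\pi)^k\big]g\le\frac{2\gamma}{1-\gamma}\|g\|_C,$$

because every row of these matrix powers is bounded by $C\mu$. □

### Proof of Theorem 3

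In each round, draw $M$ independent guesses from $\rho$ and take the median of their empirical law. Let $R=7n(L+1)+1$.

*Sample size.* Which of $M$ given guesses are contradicted by $(V,\sigma)$ is determined by $\sigma$ and by the signs of at most $Mn^2$ affine functions of $V\in\mathbb R^N$. So at most $S=2^N(2Mn^2+1)^N$ subsets can arise.

By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the empirical and true probabilities of all these events differ by at most $u$, except with probability $8Se^{-Mu^2/32}$. Take $u=1/10$ and $M=O(N\log(2Nn)+\log R)$, so that this failure probability is at most $1/(10R)$.

Apply Lemma 3 to the empirical law. With probability at least $9/10$, the hypothesis of Lemma 4 then holds in every round, and the algorithm stops within $R$ rounds.

*Drawing a guess.* Draw $\mathbf x\sim\mu^n$. As a function of $\mathbf v$, the counter is constant on each open cell cut out by the hyperplanes

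$$v_i=V(x_i),\qquad v_i-V(x_i)=\pm\big(v_j-V(x_j)\big)\quad(i\ne j),$$

where $V$ ranges over the earlier medians. Including the facets of the cube, there are $H=O(n^2R)$ hyperplanes.

Their arrangement has $H^{O(n)}$ faces, each with at most $H$ facets. Its barycentric subdivision inside the cube can thus be listed in $H^{O(n)}=(CL)^{O(C)}$ operations. Choose a simplex with probability proportional to its volume times $2^{-m}$, and then a uniform point in it.

*Computing the median.* We must minimize $\sum_\omega t_\omega$ subject to $t_\omega\ge|v-V(x)|$ for every pair $(x,v)$ of every sampled guess $\omega$. Double the variables, and minimize $\frac12\sum_\omega(t^+_\omega-t^-_\omega)$ subject to

$$\begin{aligned}t_\omega^+-V^+(x)&\ge-v,&\qquad V^-(x)-t_\omega^-&\ge-v,\\ t_\omega^+-V^-(x)&\ge v,&V^+(x)-t_\omega^-&\ge v.\end{aligned}$$

A feasible point of the first program gives one of the second with the same value, through $V^\pm=\pm V$ and $t^\pm=\pm t$. The converse holds through $V=(V^+-V^-)/2$ and $t=(t^+-t^-)/2$.

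The second program is the dual of a minimum cost flow problem with $M$ unit supplies and $4Mn$ arcs. It is solved by $M$ shortest path computations (Edmonds & Karp, 1972), in $O(M^2n\log M)$ operations. We then truncate $V$ to $[-1,1]$.

Summing these costs over $R=O(CL)$ rounds gives the bound. □

### Proof of Theorem 4

For the first claim, let $K=\lfloor\gamma/(10(1-\gamma))\rfloor$. The states are $z_0,z_1,y_1,\dots,y_K$. Indices of $z$, and all congruences, are taken modulo 2. We describe costs; each reward is minus half the cost.

- At $z_b$, the action *cross* costs $0$ and leads to $z_{b+1}$.
- For $0\le j\le K$, the action *stay*$_j$ is available at $z_j$. It leads with probability $1/K$ to each $y_i$ with $i\le j$ and $i\equiv j$, and otherwise remains at $z_j$. Let $p_j$ be its probability of leaving, and let $\gamma_j=\gamma(1-p_j)+\gamma^2p_j\in[\gamma^2,\gamma]$. Its cost is $(1-\gamma_j)\gamma^{2j}$.
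- At $y_i$, the action *follow* costs $0$ and leads to $z_i$. The action *lag* costs $(1-\gamma)\gamma^{2i-5}$ and leads to $z_{i+1}$.

All costs lie in $[0,2(1-\gamma)]$, and $V^*=0$. Hypothesis 1 holds with $C=3$, $\mu(z_b)=1/3$ and $\mu(y_i)=1/(3K)$.

Let $\pi_k$ play *stay*$_k$ at $z_k$ and *cross* at $z_{k+1}$. It plays *lag* at the $y_i$ with $i\equiv k+1$ and $i\ge k+3$, and *follow* at the other $y_i$. In units of $\gamma^{2k}$, its discounted cost is:

- $1$ at $z_k$;
- $\gamma$ at $z_{k+1}$ and at the $y_i$ with $i\equiv k$;
- more than $\gamma$ at the lagging states;
- $\gamma^2$ at the remaining $y_i$.

We check, in the same units, that $\pi_{k+1}$ is the unique greedy policy when $k<K$.

At $y_i$ with $i\equiv k+1$, *follow* gives $\gamma^2$ and *lag* gives more than $\gamma$. At $y_i$ with $i\equiv k$, *follow* gives $\gamma$ and *lag* gives $\gamma^2+(1-\gamma)\gamma^{2(i-k)-5}$. The latter is smaller if $i\ge k+4$ and larger if $i\le k+2$.

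At $z_k$, *cross* gives $\gamma^2$, while *stay*$_j$ gives more than $\gamma_j\ge\gamma^2$.

At $z_{k+1}$, write $j=k+1+2s$. The cost of *stay*$_j$ minus that of *cross* is

$$(1-\gamma_j)\,\gamma\,(\gamma^{1+4s}-1)+D_s,$$

where $D_s$ is the contribution of the lagging states. For $s\le0$ we have $D_s=0$, so the difference is positive for $s<0$ and negative for $s=0$. For $s\ge1$, the first term is at least $-10s\gamma(1-\gamma)^2$, while

$$D_s\ge s\gamma^2(1-\gamma)/K\ge10s\gamma(1-\gamma)^2.$$

So *stay*$_{k+1}$ is chosen.

Policy Iteration therefore visits $\pi_0,\dots,\pi_K$. The loss of $\pi_k$ at $z_k$ is $\gamma^{2k}/2\ge\frac12-K(1-\gamma)\ge2/5$.

For the second claim, take two states. Each may stay, with reward $-(1-\gamma)$, or cross to the other, with reward $0$. The policy (stay, cross) has value $(-1,-\gamma)$ and loss $1$. Evaluate it as $(-1-\varepsilon,-\gamma+\varepsilon)$.

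The first state then prefers to cross. At the second state, staying beats crossing by $2\gamma\varepsilon-(1-\gamma)^2>0$. The next policy is (cross, stay), and by symmetry the two policies can alternate forever. □

### Proof of Theorem 5

Take layers $X_0,\dots,X_\ell$ of $w$ states each. Let $S_i\subset X_i$ be independent uniformly random subsets of size $\kappa w$, where $\kappa=1/2$ for the game and $\kappa=1/(4\ell)$ for the MDP. Every move below is uniform on its target set.

- States of $S_0$ move to $S_0$ with reward $1-\gamma$. The other states of $X_0$ move to $X_0\setminus S_0$ with reward $-(1-\gamma)$.
- For $i\ge1$, each state of $X_i$ has a *default* action, which moves to $X_{i-1}$ with reward $0$. States of $S_i$ belong to the maximizer, and may instead move to $S_{i-1}$ with reward $-(1-\gamma)$.
- In the game only, the states of $X_i\setminus S_i$ belong to the minimizer, and may instead move to $X_{i-1}\setminus S_{i-1}$ with reward $1-\gamma$.

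Hypothesis 1 holds with uniform $\mu$ and $C=(\ell+1)/\kappa$. By induction, $V^*\ge1-2i(1-\gamma)\ge1/2$ on $S_i$. On $X_i\setminus S_i$, we have $V^*\le-1/2$ in the game and $V^*\le i\kappa\le1/4$ in the MDP. An output at distance less than $1/8$ from $V^*$ therefore determines $S_\ell$.

Consider a modified oracle that answers the $t$-th query using only default actions in the layers $i>t$. With this oracle, the $t$-th query depends only on $S_0,\dots,S_{t-1}$ and on the algorithm's own randomness. The output is independent of $S_\ell$, so it identifies $S_\ell$ with probability at most $1/\binom w{\kappa w}$.

For $i>t$, the $t$-th query is bounded by $1$ and independent of $S_{i-1}$. By Chebyshev's inequality, its averages over $S_{i-1}$ and over $X_{i-1}\setminus S_{i-1}$ are within $1-\gamma$ of its average over $X_{i-1}$, except with probability $O(1/(\kappa w(1-\gamma)^2))$. In that case the default action attains the back-up throughout $X_i$.

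A union bound over $t$ and $i$ shows that the true and modified runs coincide with probability tending to $1$ as $w\to\infty$. For large $w$, the average success probability is thus below $1/2$, and some choice of the sets $S_i$ gives the claim. □
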